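\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1} }
\newcommand{\pf}{\smallskip\noindent\textbf{[Proof]} }
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Best constants in the inequality for $\ell_p$ and $\ell_q$\\ with arbitrary $0<p<q$ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The difference between the normalized $\ell_q$ and $\ell_p$ (quasi-)norms of an $n$-dimensional signal is at most a constant times the spread of its absolute values. We determine the best constant and all extremal signals for every $0<p<q<\infty$ and every $n\geq2$. The constant $(1-p/q)(p/q)^{p/(q-p)}$, known for $p\leq1\leq q$, is valid in all dimensions if and only if $p\leq1$. For $p>1$ the extremal signals have no zero entries, and the best dimension-free constant comes from the unique root of an explicit scalar equation.
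\end{abstract}

\section{Introduction}

A sparse signal $\x\in\mathbb{R}^n$ can often be reconstructed from a small number of linear measurements by minimizing $\|\x\|_p=(\sum_i|x_i|^p)^{1/p}$, with $0<p\leq1$, among the signals that fit the data. A common step in proving this is to cut a vector into blocks of entries of similar size and to compare two norms on each block. Put
\[
M_r(\x)=n^{-1/r}\|\x\|_r,\qquad \osc(\x)=\max_i|x_i|-\min_i|x_i|.
\]
For $0<p<q<\infty$ and $n\geq2$, let $C_{p,q}(n)$ be the least constant such that
\begin{equation}\label{main}
0\leq\|\x\|_q-n^{1/q-1/p}\|\x\|_p\leq n^{1/q}\,C_{p,q}(n)\osc(\x)
\qquad(\x\in\mathbb{R}^n),
\end{equation}
and let $C_{p,q}=\sup_nC_{p,q}(n)$. The first inequality is the classical power mean inequality $M_p\leq M_q$, which is strict unless $\osc(\x)=0$.

Cai, Wang and Xu \cite{CWX} obtained the constant $1/4$ for $(p,q)=(1,2)$. Their result was extended, with the constant
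\[
c_{p,q}=\Big(1-\frac pq\Big)\Big(\frac pq\Big)^{p/(q-p)},
\]
to $p<1$, $q=2$ by Hsia and Sheu \cite{HS}, to $p<1$, $q=1$ by Zhou, Kong, Luo and Xiu \cite{ZKLX}, and to $p\leq1<q$ by Zhang \cite{Z}, who left the case of arbitrary $0<p<q$ for future work. In all these cases $M_q-M_p$ is convex on the positive orthant. That convexity is lost when $p$ and $q$ lie strictly on the same side of $1$.

For general exponents, Shisha and Mond \cite{SM} bounded the difference of two weighted power means of numbers in a \emph{prescribed} interval, the worst case being a suitable weighting of the two endpoints. To find $C_{p,q}$ one must also find the worst interval. To find $C_{p,q}(n)$ one must in addition work with equal weights, for which their two-point bound is in general not attained.

This letter solves both problems. Theorem 1 evaluates $C_{p,q}$ and shows that
\[
C_{p,q}=c_{p,q}\quad(p\leq1),\qquad\quad c_{p,q}<C_{p,q}<1-\frac pq\quad(p>1).
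\]
Theorem 2 evaluates $C_{p,q}(n)$ and lists all cases of equality. For $p\leq1\leq q$ the value of $C_{p,q}(n)$ can also be read from the proofs in \cite{HS,ZKLX,Z}, so the new ranges are $q<1$ and $p>1$. The main step is Lemma 2, which shows that the relevant function of two variables has at most one critical point.

\section{Norm inequality for arbitrary $\ell_p$ and $\ell_q$}

Fix $0<p<q<\infty$. For $\lambda\in[0,1]$ we always write $\mu=1-\lambda$. Define
\[
m_r(\lambda,t)=(\lambda+\mu t^r)^{1/r},\qquad
F(\lambda,t)=\frac{m_q-m_p}{1-t}\qquad(0\leq t<1).
\]
Let $\x_{k,t}$ be the vector with $k$ entries $1$ and $n-k$ entries $t$. For $1\leq k<n$, the quotient $(M_q-M_p)/\osc$ equals $F(k/n,t)$ at $\x_{k,t}$. Taylor's formula gives $m_r=m_1+O((1-t)^2)$ as $t\to1$, uniformly in $\lambda$. Hence $F$ is continuous on $[0,1]^2$ once we set $F(\lambda,1)=0$.

The function $l(\lambda)=F(\lambda,0)=\lambda^{1/q}-\lambda^{1/p}$ has a single critical point in $(0,1)$, its maximum point
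\[
\lambda_0=(p/q)^{pq/(q-p)},\qquad l(\lambda_0)=c_{p,q}.
\]
Put $\gamma=(p+q)/2$. Since the logarithmic mean exceeds the geometric mean,
\begin{equation}\label{l0}
1-\lambda_0<-\log\lambda_0=pq\,\frac{\log q-\log p}{q-p}<\sqrt{pq}<\gamma<q.
\end{equation}

Following the idea of \cite[Lemma 1]{Z}, we differentiate along translations. With $s=t/(1-t)$ we have $m_r/(1-t)=(\lambda(s+1)^r+\mu s^r)^{1/r}$. Therefore, for $0<\lambda,t<1$,
\begin{align}
F_s&=G_q-G_p,\qquad G_r(\lambda,t)=(\lambda+\mu t^{r-1})\,m_r^{1-r},\label{Fs}\\
F_{ss}&=\lambda\mu(1-t)^3t^{p-2}m_p^{1-2p}\,\big[(q-1)R-(p-1)\big],\label{Fss}
\end{align}
where $R=t^{q-p}m_q^{1-2q}m_p^{2p-1}$. Note that $G_r\to1$ as $t\to1$, uniformly in $\lambda$.

Three lemmas precede the theorems. The first maximizes $F$ in $t$. Its part (a) is essentially known \cite{ZKLX,Z}.

\stmt{Lemma 1} Let $0<\lambda<1$, and consider the equation
\begin{equation}\label{tau}
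G_p(\lambda,t)=G_q(\lambda,t),\qquad 0<t<1.
\end{equation}
\begin{itemize}
\item[(a)] If $p\leq1\leq q$, then $F(\lambda,\cdot)$ is strictly decreasing.
\item[(b)] The same holds if $q<1$, $\mu\leq2\gamma$ and $-\log\lambda-\mu\leq\gamma/(1-\gamma)$.
\item[(c)] If $p>1$, then \eqref{tau} has exactly one root $\tau(\lambda)$, and this is the only maximum point of $F(\lambda,\cdot)$.
\item[(d)] If $q<1$ and $\lambda\geq1/2$, then \eqref{tau} has at most two roots. Let $\tau(\lambda)$ be the largest root, or $0$ if there is none. Every maximum point of $F(\lambda,\cdot)$ lies in $\{0,\tau(\lambda)\}$.
\end{itemize}

\pf We have $R(0)=0$ and $R(1)=1$. With $z=\mu/\lambda$,
\[
t\,\frac{d\log R}{dt}=\frac{Z(t)}{(1+zt^p)(1+zt^q)},
\]
\[
Z(t)=(q-p)(1-z^2t^{p+q})+(p+q-1)z(t^p-t^q).
\]
Since $F_s\to0$ as $s\to\infty$, parts (a) and (b) follow once we know that $F_{ss}>0$.

(a) This is immediate from \eqref{Fss}.

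(b) Write $t=e^{-L}$. As $\sinh(y)/y$ increases for $y>0$,
\[
0<\frac{t^p-t^q}{q-p}=\frac{2t^\gamma\sinh((q-p)L/2)}{q-p}
\leq\frac{t^\gamma\sinh(\gamma L)}{\gamma}<\frac1{2\gamma}.
\]
The condition $\mu\leq2\gamma$ is equivalent to $(1-2\gamma)z\leq2\gamma$. Thus $Z\geq-(q-p)w^2$, where $w=zt^\gamma$. Also $(1+zt^p)(1+zt^q)\geq(1+w)^2$. Integrating from $t$ to $1$ gives
\[
\log R(t)\leq\frac{q-p}{\gamma}\int_0^z\frac{w\,dw}{(1+w)^2}
=\frac{q-p}{\gamma}(-\log\lambda-\mu)\leq\frac{q-p}{1-\gamma}.
\]
By strict convexity of $1/(1-r)$, the last number is less than $\int_p^q dr/(1-r)$. So $R<(1-p)/(1-q)$, which means $F_{ss}>0$.

(c) Here $t^{-p}Z(t)$ is strictly decreasing, and it is positive near $0$. So $R$ increases from $0$ and then possibly decreases to $1$. It therefore crosses the level $(p-1)/(q-1)\in(0,1)$ exactly once. By \eqref{Fss}, $F_s$ first strictly decreases and then strictly increases to $0$. Its initial value is $l(\lambda)>0$. Hence it has exactly one zero, where it passes from positive to negative.

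(d) We count zeros with multiplicity. A nonzero combination of at most four real powers has at most three positive zeros, by repeated use of Rolle's theorem. Since $z\leq1$, we have $Z(1)\geq0$, while $Z(t)\to-\infty$ as $t\to\infty$. So $Z$ has at most two zeros in $(0,1)$, and the bracket in \eqref{Fss} has at most three. The bracket is positive at both ends, so it has at most two. As $F_s$ vanishes at $s=\infty$, Rolle's theorem shows that $F_s$ has at most two zeros as well.

Now $F_s\to-\infty$ as $s\to0$. Also $F_s<0$ for large $s$, because $F_{ss}>0$ there. Thus either $F(\lambda,\cdot)$ is strictly decreasing, or $F_s$ has the sign pattern $-,+,-$. \done

\medskip
For $0<t<1$ define
\begin{equation}\label{Lambda}
E_r=\frac{rt^r}{1-t^r},\qquad
\theta=\frac{E_p-E_q}{q-p},\qquad
\Lambda(t)=\frac{\theta}{\theta+(1-\theta)t}.
\end{equation}
As functions of $r>0$, $E_r$ is strictly decreasing and $E_r+r=r/(1-t^r)$ is strictly increasing. Hence $\theta$ and $\Lambda(t)$ lie in $(0,1)$.

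\stmt{Lemma 2} The critical points of $F$ in $(0,1)^2$ are the points $(\Lambda(t),t)$ with
\begin{equation}\label{root}
G_p(\Lambda(t),t)=G_q(\Lambda(t),t),\qquad 0<t<1.
\end{equation}
This equation has no root if $p\leq1$, and at most one root if $p>1$.

\pf We have
\[
\frac{\partial m_r}{\partial\lambda}=\frac{G_r}{\lambda(E_r+r)+\mu E_r/t}.
\]
By \eqref{Fs}, a point is critical exactly when $G_p=G_q$ and the denominators for $r=p$ and $r=q$ agree. The second condition reads $\lambda(1-\theta)=\mu\theta/t$, that is, $\lambda=\Lambda(t)$.

From now on let $\lambda=\Lambda(t)$ and $\Psi(t)=\log(G_q/G_p)$. Then $\Psi(1-)=0$. By Rolle's theorem, it suffices to show that $d\Psi/dt$ has no zero if $p\leq1$, and at most one zero if $p>1$.

\smallskip
(1) \emph{Normalization.} Put
\[
b=\frac1{\theta+(1-\theta)t},\quad a=tb,\quad \delta=b-a,\quad
\alpha=1-a=\theta\delta,\quad\beta=b-1=(1-\theta)\delta.
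\]
These numbers are positive, and $\lambda=\theta b$, $\mu=(1-\theta)a$. Put also
\[
N=E_p+p\theta=E_q+q\theta,\qquad\sigma=\frac{\delta\theta(1-\theta)}N>0,
\]
\[
S_r=\lambda b^r+\mu a^r,\qquad y_r=1+r\sigma.
\]
For $r\in\{p,q\}$,
\[
\frac{a^r}{b^r}=\frac{E_r}{E_r+r}=\frac{N-r\theta}{N+r(1-\theta)}
=\frac{1-r\sigma/\beta}{1+r\sigma/\alpha}.
\]
Since $S_{r-1}=\theta b^r+(1-\theta)a^r$, it follows for these two values of $r$ that
\begin{equation}\label{powers}
a^r=S_{r-1}\Big(1-\frac{r\sigma}\beta\Big),\quad
b^r=S_{r-1}\Big(1+\frac{r\sigma}\alpha\Big),\quad
S_r=y_rS_{r-1}.
\end{equation}
In particular $q\sigma<\beta$, so $a<1<y_p<y_q<b$. By homogeneity,
$G_r=S_{r-1}S_r^{1/r-1}=S_r^{1/r}/y_r$.

We use the abbreviations
\[
h=ab,\qquad\kappa=\alpha\beta=\delta N\sigma,\qquad D=a+b-2,\qquad H=h-1=D-\kappa,
\]
\[
Y=(p+q)\sigma-D,\quad X=Y-\sigma,\quad\chi=1+X,\quad\eta=1+\sigma,\quad U=\frac{\kappa Y}\sigma,
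\]
\[
W=h\chi\eta-y_py_q.
\]

(2) \emph{The derivative of $\Psi$.} In the rest of this proof a prime denotes the derivation $-\delta t\,\frac{d}{dt}$. We have $E_r'=-\delta E_r(E_r+r)$. For $r=p,q$ insert $E_r=N-r\theta$ and $r^2=(p+q)r-pq$. Both sides become affine in $r$, and comparing coefficients gives
\[
\theta'=-NY,\qquad N'/N=-\kappa/\sigma-pq\sigma.
\]
The definitions of $b$, $a$ and $\lambda=\theta b$ now give
\begin{equation}\label{ab}
b'=b(U+h)-h,\qquad a'=a(U+h)-h,\qquad\lambda'=-\frac{h\kappa X}{\delta\sigma}.
\end{equation}
Thus $\delta'/\delta=U+h$, and logarithmic differentiation of $\sigma$ gives
\begin{equation}\label{sig}
\sigma'=\sigma(U+h)-YD+\kappa+pq\sigma^2=y_py_q-h\chi=h\chi\sigma-W.
\end{equation}
By \eqref{powers} and \eqref{ab}, $\lambda'(b^r-a^r)=-rhXS_{r-1}$ for $r=p,q$. Therefore
\[
S_r'=r(U+h)S_r-rh\chi S_{r-1},\qquad
(\log G_r)'=U+h-\frac{h\chi+r\sigma'}{y_r}.
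\]
Subtracting and using \eqref{sig}, we obtain
\[
\Psi'=\frac{(q-p)W}{y_py_q}.
\]
It remains to count the zeros of $W$.

\smallskip
(3) \emph{Constraints at a zero of $W$.} Suppose that $W=0$ at some $t$, and let $P(y)=(y-y_p)(y-y_q)$. From
\[
y_p+y_q=a+b+Y,\qquad y_py_q=h\chi\eta=h(1+Y+\sigma X)
\]
we get
\begin{equation}\label{P}
P(a)=a(b\sigma X+\beta Y),\quad
P(b)=b(a\sigma X-\alpha Y),\quad
P(\eta)=\eta(HX-\kappa).
\end{equation}
Both $P(a)$ and $P(b)$ are positive. Whatever the sign of $Y$, this forces $X>0$. Then $P(b)>0$ says that $0<\alpha(X+\sigma)<a\sigma X$, and so
\[
\alpha<X,\qquad\alpha<\sigma,\qquad0<U<a\beta X.
\]
On the other hand,
\[
X=(p-1)\sigma+\alpha-(\beta-q\sigma)<(p-1)\sigma+\alpha.
\]
Together with $\alpha<X$ this gives $p>1$, which settles the case $p\leq1$. It also gives $X<p\sigma<\beta$, that is, $\chi<b$. Finally $P(\eta)=(p-1)(q-1)\sigma^2>0$, so $HX>\kappa>0$ and $H>0$.

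\smallskip
(4) \emph{The derivative at a zero of $W$.} At such a point $\sigma'=h\chi\sigma$. By \eqref{ab}, $D'=(D+2)U+hD$. Using $X=(p+q-1)\sigma-D$, we find
\begin{align*}
h'/h&=2U+H-\kappa,\\
\chi'/\chi&=h(X+D)-\frac{(D+2)U+hD}\chi,\\
\Big(\log\frac\eta{y_py_q}\Big)'&=-h\chi+\frac{y_p+y_q-h\chi}\eta
=1-h\chi+\frac{\kappa-HX}\eta.
\end{align*}
Adding these and using $\kappa<HX$ gives
\[
\frac{W'}{y_py_q}=\frac{hDX+U(2X-D)}\chi-\frac{HX+\kappa\sigma}\eta>\frac{g(U)}\chi,
\]
where $g(u)=X(hD-H\chi)+u(2X-D)$. We have $H=a\beta-\alpha$ and $aD-H=\alpha^2$. Hence
\begin{align*}
g(0)&>X(hD-Hb)=Xb\alpha^2>0,\\
g(a\beta X)&=X\big[\alpha^2+X(a\beta+\alpha)\big]>0.
\end{align*}
Since $g$ is affine and $0<U<a\beta X$, we get $g(U)>0$. Thus $dW/dt<0$ at every zero of $W$, and $W$ has at most one zero. \done

\medskip
The last lemma takes the place of the convexity argument of \cite{HS,ZKLX,Z}.

\stmt{Lemma 3} The quotient $(M_q-M_p)/\osc$ attains its supremum $C_{p,q}(n)$ on $\{\x\in\mathbb{R}^n:\osc(\x)>0\}$. Up to signs, order and scaling, every maximizer is $\x_{k,t}$ for some $1\leq k<n$ and $0\leq t<1$.

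\pf We may assume that $x_i\geq0$ and $\max_ix_i=1$. Since $M_r=M_1+O(\osc^2)$ near $(1,\dots,1)$, the quotient extends continuously by $0$ at that point. A maximizer $\x$ therefore exists by compactness. Let $t=\min_ix_i$, and suppose that some entry $\xi$ satisfies $t<\xi<1$.

Put $w_r=\xi^r/\sum_ix_i^r\in(0,1)$ and $\rho=M_p/M_q\in(0,1)$. Differentiation in this one entry gives
\[
\xi\,\partial M_r=w_rM_r,\qquad\xi^2\partial^2M_r=(r-1)w_r(1-w_r)M_r.
\]
A small change of $\xi$ leaves $\osc(\x)$ fixed. Maximality therefore implies $w_qM_q=w_pM_p$, that is, $w_q=\rho w_p$, and
\begin{equation}\label{B}
\begin{split}
0\geq B&:=(q-1)(1-w_q)-(p-1)(1-w_p)\\
&\phantom{:}=(q-p)(1-w_p)+(q-1)w_p(1-\rho).
\end{split}
\end{equation}
We reach a contradiction in each of four cases.

(1) \emph{$q\geq1$.} The second form of $B$ is positive.

(2) \emph{$1/n\leq q<1$.} The relation $w_q=\rho w_p$ gives $(\xi/M_p)^{q-p}=\rho^{1-q}$. Hence $nw_p=\rho^A$, where $A=p(1-q)/(q-p)>0$, and
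\[
\frac B{q-p}=1-\frac1n\,\rho^A\Big(1+\frac Ap(1-\rho)\Big).
\]
The function $\rho^A(1+A(1-\rho)/p)$ is largest at $\rho=(A+p)/(A+1)=p/q$. Its value there is $(p/q)^A/q<n$. So again $B>0$.

(3) \emph{$q<1/n$ and $t>0$.} Suppose that $j$ entries equal $t$. Replace each of them by $(t^p+\varepsilon/j)^{1/p}$, and replace $\xi$ by $(\xi^p-\varepsilon)^{1/p}$. For small $|\varepsilon|$, both $M_p$ and the largest entry stay fixed. The smallest entry is convex in $\varepsilon$, because $p<1$.

The vector $(x_i^p)_i$ moves on a line that misses the origin, since one coordinate stays equal to $1$. Its $\ell_{q/p}$-norm is thus strictly convex in $\varepsilon$. So is $M_q$, which is a multiple of the $(1/p)$-th power of that norm. Hence $M_q-M_p-C_{p,q}(n)\osc$ is strictly convex in $\varepsilon$, yet it has a local maximum at $\varepsilon=0$.

(4) \emph{$q<1/n$ and $t=0$.} Let $\nu=M_q^q$. One entry is $0$ and another is below $1$, so \eqref{l0} gives $\nu<1-1/n<\lambda_0$. Also $M_p^p\geq\nu$. Thus $M_q-M_p\leq l(\nu)<l(1-1/n)$, and $\x_{n-1,0}$ has a larger quotient than $\x$. \done

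\stmt{Theorem 1} Let $0<p<q<\infty$.
\begin{itemize}
\item[(i)] If $p\leq1$, put $(\lambda_*,t_*)=(\lambda_0,0)$. Then $C_{p,q}=c_{p,q}$.
\item[(ii)] If $p>1$, equation \eqref{root} has exactly one root $t_*\in(0,1)$. Put $\lambda_*=\Lambda(t_*)$. Then
\[
C_{p,q}=F(\lambda_*,t_*),\qquad c_{p,q}<C_{p,q}<1-p/q.
\]
\end{itemize}
In both cases $C_{p,q}(n)\to C_{p,q}$ as $n\to\infty$. Equality holds in
\[
\|\x\|_q-n^{1/q-1/p}\|\x\|_p\leq n^{1/q}\,C_{p,q}\osc(\x)
\]
exactly when $\osc(\x)=0$, or when $k=n\lambda_*$ is an integer and $\x=\x_{k,t_*}$ up to signs, order and scaling.

\pf Let $V(\lambda)=\max_{0\leq t\leq1}F(\lambda,t)$. This function is continuous, vanishes at $0$ and $1$, and is positive in between. By Lemma 3,
\begin{equation}\label{grid}
C_{p,q}(n)=\max_{1\leq k<n}V(k/n).
\end{equation}

Let $\lambda\in(0,1)$ be any local maximum point of $V$, not necessarily strict. At least one exists. Let $t$ be any maximum point of $F(\lambda,\cdot)$. Then $t<1$, and $(\lambda,t)$ is a local maximum point of $F$. If $p\leq1$, Lemma 2 forces $t=0$, and then $l'(\lambda)=0$ gives $\lambda=\lambda_0$. If $p>1$, Lemma 1(c) gives $t>0$, so $(\lambda,t)$ is a critical point. By Lemma 2, $t$ is the only root of \eqref{root} and $\lambda=\Lambda(t)$.

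Thus $\lambda_*$ is the only local maximum point of $V$, and $(\lambda_*,t_*)$ is the only global maximum point of $F$. The value of $C_{p,q}$, the limit and the cases of equality follow from \eqref{grid} and Lemma 3.

For $p>1$, Lemma 1(c) gives $C_{p,q}\geq V(\lambda_0)>F(\lambda_0,0)=c_{p,q}$. Finally, at $(\lambda_*,t_*)$ we have $m_q\leq m_p^{p/q}\leq1-p/q+(p/q)m_p$ and $m_p>t_*$. Hence $m_q-m_p<(1-p/q)(1-t_*)$. \done

\stmt{Theorem 2} Let $0<p<q<\infty$ and $n\geq2$. With $\lambda_*$ as in Theorem 1 and $\tau$ as in Lemma 1, put
\[
K=\{\lfloor n\lambda_*\rfloor,\lceil n\lambda_*\rceil\}\cap\{1,\dots,n-1\}.
\]
\begin{itemize}
\item[(i)] If $p\leq1$ and $n(p+q)\geq1$, then
\[
C_{p,q}(n)=\max_{k\in K}F(k/n,0)=\max_{k\in K}\big[(k/n)^{1/q}-(k/n)^{1/p}\big].
\]
\item[(ii)] If $p>1$, then $C_{p,q}(n)=\max_{k\in K}F\big(k/n,\tau(k/n)\big)$.
\item[(iii)] If $n(p+q)<1$, then, with $k=n-1$,
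\[
C_{p,q}(n)=\max\big\{F(k/n,0),\ F\big(k/n,\tau(k/n)\big)\big\}.
\]
\end{itemize}
The upper bound in \eqref{main} is attained exactly when $\osc(\x)=0$, or when $\x=\x_{k,t}$ up to signs, order and scaling, where $(k/n,t)$ is a point at which the stated maximum is achieved.

\pf (1) \emph{The number of largest entries.} Suppose that $0<\lambda_1<\lambda_2\leq\lambda_*$ and $V(\lambda_1)\geq V(\lambda_2)$. Then $V$ has a local maximum in $(0,\lambda_2)$, contrary to the proof of Theorem 1. So $V$ is strictly increasing on $[0,\lambda_*]$, and likewise strictly decreasing on $[\lambda_*,1]$. Hence only indices $k\in K$ can attain the maximum in \eqref{grid}. In view of Lemma 3, it remains to locate the maximum points of $F(k/n,\cdot)$ for $k\in K$.

(2) \emph{The smallest entry.} Case (ii) follows from Lemma 1(c). In case (iii) we have $q<1$, and \eqref{l0} gives $\lambda_*>1-1/n$. So $K=\{n-1\}$ and Lemma 1(d) applies. Case (i) with $q\geq1$ follows from Lemma 1(a).

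Consider case (i) with $q<1$. Let $k\in K$ and $\lambda=k/n$, so that $\lambda_0<(k+1)/n$. We check the two conditions of Lemma 1(b). If $k=n-1$, then $\mu=1/n\leq2\gamma$ by assumption. Otherwise \eqref{l0} gives
\[
\mu\leq\frac{2(n-k-1)}n<2(1-\lambda_0)<2\gamma.
\]
For the second condition, suppose first that $\mu\leq2/3$. The function $(-\log(1-\mu)-\mu)/\mu^2$ is increasing, and it is below $1$ at $2/3$ because $\log3<10/9$. Therefore
\[
-\log\lambda-\mu\leq\mu^2\leq\frac\mu{2-\mu}\leq\frac\gamma{1-\gamma}.
\]
If $\mu>2/3$, then $\log(1+1/k)<\mu$. This is clear for $k\geq2$, and for $k=1$ we have $n\geq4$ and $\mu\geq3/4>\log2$. By \eqref{l0},
\[
-\log\lambda-\mu<\log\frac n{k+1}<-\log\lambda_0<\gamma<\frac\gamma{1-\gamma}.
\]
Thus $t=0$ is the only maximum point. \done

\section{Discussions}

(1) \emph{An explicit constant with $p>1$.} For $(p,q)=(2,4)$, formula \eqref{Lambda} gives $\Lambda(t)=t/(1+t)$. On this curve $m_2=\sqrt t$ and $m_4=\omega\sqrt t$, where $\omega=(t+1/t-1)^{1/4}>1$. Equation \eqref{root} becomes $\omega^4+1=2\omega^3$. So $\omega=1.83928\ldots$ is the real root of $\omega^3=\omega^2+\omega+1$, and
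\[
C_{2,4}=\frac{\omega-1}{\sqrt{\omega^4-1}}\approx0.2597>\frac14=c_{2,4}.
\]
Here $\lambda_*\approx0.0748$ and $t_*\approx0.0809$.

\smallskip
(2) \emph{Dependence on the exponents.} The constant $c_{p,q}$ depends only on $p/q$, whereas
\[
\lim_{r\to\infty}C_{rp,rq}=1-p/q.
\]
To see this, take $t=e^{-1/\sqrt r}$ and $\lambda=t^{rp}$. Then $m_{rq}\geq t^{p/q}$ and $m_{rp}\leq2^{1/(rp)}t$, and $(t^{p/q}-2^{1/(rp)}t)/(1-t)\to1-p/q$. The reverse inequality is in Theorem 1. Hence $1-p/q$ is the least upper bound for $C_{p,q}$ that depends only on $p/q$.

\smallskip
(3) \emph{The threshold in Theorem 2.} The condition $n(p+q)\geq1$ is automatic when $p+q\geq1/2$. For no $n$ can the number $1$ in it be lowered. Indeed, fix any $q<1/n$ and let $\lambda=1-1/n$. As $p\to0$ with $t\in(0,1)$ fixed,
\[
F(\lambda,t)\to\frac{(\lambda+t^q/n)^{1/q}-t^{1/n}}{1-t}.
\]
For small $t$ this limit exceeds $\lambda^{1/q}$, since $t^{1/n}=o(t^q)$. But $l(k/n)<\lambda^{1/q}$ for every $k<n$. So the formula of Theorem 2(i) fails for all sufficiently small $p$, and the second candidate in Theorem 2(iii) is needed.

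\section{Conclusion}

We have found the best constant in the $\ell_p$--$\ell_q$ inequality \eqref{main} for all $0<p<q<\infty$, both in each dimension and uniformly in the dimension. This answers the question left in \cite{Z}. A nontrivial extremal signal always has exactly two absolute values, and the number of its largest entries is one of two consecutive integers. The smaller value is zero when $p\leq1$ and $n(p+q)\geq1$, and it is positive when $p>1$.

\end{document}
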